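**The Recursive Algorithm for the Chebyshev Center Can Take Superexponential Time on a Simplex**

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension is unrestricted, the recursive algorithm of Botkin and Turova-Botkina for the Chebyshev center of $m$ points makes $2^{\Theta(m\log m)}$ calls in the worst case. For every $n\ge 8$ we construct a simplex in $R^n$ on which it makes at least $(n-6)!!$ calls, provided that each call starts at a vertex or at the centroid of its point set. A second simplex, with a specified outer initial point, gives the same bound when each subproblem is started from the solution of the preceding one. The coordinates have polynomial length. Both lower bounds carry over to the minimum norm point algorithm of Sekitani and Yamamoto.

**Key Words.** Chebyshev center, Minimum norm point, Recursive algorithm, Lower bound.

**AMS Classification.** Primary 90C20, Secondary 68Q25.

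## Introduction

Botkin and Turova-Botkina [1] gave two finite algorithms for the Chebyshev center of $m$ points. Algorithm 1 repeatedly projects onto the convex hull of the farthest points, and their program did this by the recursive method of Sekitani and Yamamoto [7]. Algorithm 2 calls itself instead. They bound the depth of this recursion by $m$ and report good running times.

We show that both implementations can be much slower than a search through all $2^m$ subsets. This happens on a simplex, for every rule that starts each call at a vertex, and also for other natural rules (Theorems 2, 3 and 5). The bound is optimal up to a factor 2 in the exponent (Theorem 4).

The closest earlier results are the exponential lower bounds for Wolfe's method [3,4]. That method makes at most $2^m$ major iterations, and Welzl's recursion [8] makes $O(2^m)$ calls. We know of no earlier superexponential lower bound for the algorithms of [1] or [7]. Our construction uses Pitman's transformation [6], whose iteration is known to produce travelling waves [2]. The parity rule in Lemma 1 is that of the Klee–Minty cube [5].

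## 1. Formulation of the Problem. Known Properties

The Chebyshev center of a finite set $S\subset R^n$, briefly its *center*, is the center of the smallest ball containing $S$. Let $E(x)$ be the set of points of $S$ farthest from $x$. A *call* of Algorithm 2 on $S$ chooses any $x_0\in\mathrm{co}\,S$ and repeats the following for $k=0,1,\dots$

*Step 1:* If $E(x_k)=S$, return $y_k:=x_k$.

*Step 2:* Find the center $y_k$ of $E(x_k)$ by a call on $E(x_k)$.

*Step 3:* Move from $x_k$ towards $y_k$. If a new point becomes farthest before $y_k$ is reached, let $x_{k+1}=x_k+\alpha_k(y_k-x_k)$ be the first position where this happens. Otherwise return $y_k$.

We want to estimate the total number of calls, including the outer one. Let $K$ be the last iteration of a call, and put $x_{K+1}=y_K$. The next statement collects Theorems 1–3, Proposition 2 and Lemmas 1–6 of [1].

**Theorem 1.** *(a) A point $x$ is the center of $S$ iff $x\in\mathrm{co}\,E(x)$. Every call terminates and returns the center.*

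*(b) On the relative interior of $[x_k,x_{k+1}]$ the set $E(x)$ is a fixed set $F_k\subset E(x_k)$, and $y_k\in\mathrm{co}\,F_k$. For $k<K$ we have $0<\alpha_k<1$ and $F_k\subsetneq E(x_{k+1})$.*

*(c) The radius of the smallest ball containing $E(x_k)$ increases strictly with $k$.*

Algorithm 1 has the same iterates. It computes $y_k$ as the point of $\mathrm{co}\,E(x_k)$ nearest to $x_k$.

## 2. The Idea of the Construction

By Theorem 1(c), a single call has at most $2^m$ iterations. To exceed this number we need a difficulty which is inherited by the subproblems.

Most of our points form a chain $z_1,\dots,z_N$. On a suitable time scale, the weight $v_j$ accumulated on $z_j$ is nearly the running maximum of an input $u_j$, and $z_j$ is farthest while $u_j$ is at this maximum. The inputs obey Pitman's rule $u_{j+1}=2v_j-u_j$. Suppose that $u_j$ has slope $1$, except for one interval of slope $-1$. Then $u_{j+1}$ has the same shape, with the interval shifted to a later time. So a gap of two consecutive points travels along the chain, and it causes about $N$ calls.

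Deleting $z_j$ means putting $v_j=0$, which gives $u_{j+1}=-u_j$. Two consecutive deletions cancel. Hence each of these calls sees a chain of the same kind, shorter by two, and we expect about $N(N-2)(N-4)\cdots$ calls in all. Six further points, which belong to all these subproblems, create the wave anew in each of them.

## 3. The Construction

Let $n\ge8$, $N=n-5$ and $\varepsilon=n^{-5n}\le2^{-15n}$. Split $R^n$ orthogonally as $R^3\oplus R^{N+2}$. The set $A\subset R^3$ consists of the four *anchors*

$$a_{1,2}=(3,\pm4,0),\qquad a_{3,4}=(-3,0,\pm4).$$

They are affinely independent, have norm 5 and sum to zero. The inner product of two different anchors is $-7$ or $-9$.

The other points are $z_j=q_j+p_j$ for $j\in I=\{-1,0,1,\dots,N\}$, where $q_j\in R^3$ and $p_j\in R^{N+2}$. We call $z_{-1},z_0$ the *switches* and $z_1,\dots,z_N$ the *chain points*. Put

$$q_{-1}=(-4,0,0),\quad q_0=(4,0,0),\quad q_1=\dots=q_N=q,\qquad g_j=25-\|q_j\|^2 .$$

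Two choices of $q$ and of scales $\mu_j$ give two sets, $Z^c$ and $Z^w$.

| set | $q$ | $\mu_{-1}=\mu_0$ | $\mu_j$, $j\ge1$ |
|---|---|---|---|
| $Z^c$ | $(1-\delta)a_1$, where $\delta=\varepsilon^{2N+4}$ | $\varepsilon^{N+2}$ | $\varepsilon^{j}$ |
| $Z^w$ | $(3,0,0)$ | $\varepsilon$ | $\varepsilon^{j+1}$ |

The letter $Z$ stands for either set. In both cases

$$\mu_j\le\varepsilon\ \ (j\in I),\qquad g_j\mu_j^2\le6\varepsilon^2g_i\mu_i^2\ \ (i<j,\ j\ge1).\tag{1}$$

Define linear forms in the variables $\tau$ and $v=(v_j)_{j\in I}$ by

$$u_{-1}=u_0=\tau,\qquad u_1=2v_{-1}+2v_0-3\tau,\qquad u_{j+1}=2v_j-u_j\ \ (j\ge1).\tag{2}$$

Thus $u_j=\beta_j\tau+\sum_{i<j}L_{ji}v_i$ with $|\beta_j|\le3$ and $|L_{ji}|\le2$. Let

$$G_{jj}=g_j(1+2\beta_j\mu_j),\qquad G_{ij}=G_{ji}=-L_{ji}\,g_j\mu_j/\mu_i\ \ (i<j).$$

By (1), the matrix $(G_{ij}/\sqrt{g_ig_j})$ differs from the identity by at most $6\varepsilon$ in each entry. Hence $G$ is positive definite. The vectors $p_j$ are the rows of its Cholesky factor, rounded to multiples of $\varepsilon^{3N+7}$. Their Gram matrix $\Gamma$ satisfies

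$$|\Gamma_{ij}-G_{ij}|\le\varepsilon\min_l g_l\mu_l ,\tag{3}$$

so it is positive definite for the same reason.

Therefore $Z=A\cup\{z_j:j\in I\}$ is the vertex set of a simplex in $R^n$. After multiplication by $\varepsilon^{-3N-7}$ its coordinates are integers with $O(n^2\log n)$ bits.

## 4. Auxiliary Propositions

Put $b_z=(\|z\|^2-25)/2$, so that $b_a=0$ for the anchors. In subscripts we write $j$ for $z_j$.

**Proposition 1.** *Let $\tau\in R$, $\nu\in R^I$ and $v_j=\nu_j/\mu_j$. Then*

$$(\Gamma\nu)_j-\tau b_j=g_j\mu_j\,(v_j-u_j+e_j),\qquad |e_j|\le7\varepsilon\max(|\tau|,\|v\|_\infty),\tag{4}$$

*where $e_j$ is a linear form in $(\tau,v)$.*

*Proof.* If $\Gamma=G$, then $b_j=\beta_jg_j\mu_j$, and substitution gives

$$e_j=2\beta_j\mu_jv_j-\sum_{i>j}L_{ij}\frac{g_i\mu_i^2}{g_j\mu_j^2}\,v_i .$$

By (3), rounding changes the coefficient of $\tau$ by at most $\varepsilon/2$ and every other coefficient by at most $\varepsilon^2$. By (1), the absolute values of the coefficients sum to at most $6.5\varepsilon+13n\varepsilon^2\le7\varepsilon$. ∎

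The first lemma describes the center of any subset containing the anchors. The primed quantities will later be derivatives.

**Lemma 1.** *Let $A\subset E\subset Z$, and let $y$ be the center of $E$, with barycentric coordinates $\lambda_z$. Put $v_j'=\lambda_j/\mu_j$, $u_j'=u_j(1,v')$ and $\sigma_j'=(\langle y,z_j\rangle-b_j)/(g_j\mu_j)$.*

*(a) All anchors have positive weight, $y\perp R^3$, and $v_j'\le4$.*

*(b) A point $z_j\in E$ has positive weight iff $u_j'>0$, and then $\sigma_j'=0$. For every $j\in I$ with $\lambda_j=0$, the numbers $\sigma_j'$ and $u_j'$ have opposite signs, and $1/4\le|\sigma_j'|\le5$.*

*(c) For $j\ge1$, let $f$ be the largest chain index below $j$ with positive weight. If there is none, let $f=0$ when $E$ contains both switches and $f=-1$ otherwise. Then $u_j'>0$ iff $j-f$ is odd.*

*Proof.* We construct the center. Let $(\lambda_j)$ minimize $\frac12\lambda^T\Gamma\lambda-\sum b_j\lambda_j$ over the vectors $\lambda\ge0$ with $\lambda_j=0$ for $z_j\notin E$. Define $v',u',e'$ from this vector with $\tau=1$, and put $\sigma_j'=v_j'-u_j'+e_j'$. By (4), optimality means that $\sigma_j'\ge0$ for $z_j\in E$, with equality if $\lambda_j>0$.

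Let $V=\max(1,\|v'\|_\infty)$. Each $v_j'$ is either zero or within $7\varepsilon V$ of $u_j'$. So $u_1'$ is within $28\varepsilon V$ of $-3$, $-1$ or $1$, according as zero, one or two switches have positive weight. Further, $u_{j+1}'=-u_j'$ if $\lambda_j=0$, and $|u_{j+1}'-u_j'|\le14\varepsilon V$ otherwise. Hence $V\le3+14n\varepsilon V$, and so

$$V\le4,\qquad |e_j'|\le28\varepsilon,\qquad 1/2\le|u_j'|\le4 .$$

These bounds and the optimality conditions give (b). In particular, every switch in $E$ has positive weight. The description of $u_1'$ and $u_{j+1}'$ now gives (c).

Since $\sum\lambda_j\le4n\varepsilon$, there are anchor weights close to $1/4$ for which all weights sum to 1 and $y=\sum\lambda_zz$ is orthogonal to $R^3$. For this $y$ the two definitions of $\sigma_j'$ agree. The quantity $\|y-z\|^2-\|y\|^2-25$ equals $0$ for an anchor and $-2g_j\mu_j\sigma_j'$ for $z_j$. By Theorem 1(a), $y$ is the center of $E$. ∎

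Now consider a call on a set $S$ with $A\subset S\subset Z$. We introduce a time variable. Put $\tau_0=1$, $\tau_{k+1}=\tau_k/(1-\alpha_k)$ for $k<K$, and $\tau_{K+1}=\infty$. On the $k$-th *piece* $\tau_k\le\tau<\tau_{k+1}$ let

$$w(\tau)=\tau_kx_k+(\tau-\tau_k)y_k .$$

The point $x(\tau)=w(\tau)/\tau$ traverses the path of the call. Write $w=\sum\nu_zz$ with $\sum\nu_z=\tau$, where $\nu_z=0$ for $z\notin S$. The derivatives $\nu_z'$ are the barycentric coordinates of $y_k$. Thus each $\nu_z$ is continuous and nondecreasing.

For $z\in S$ define the *score* $h_z$ and the *slack* $s_z$ by

$$h_z=\tau b_z-\langle w,z\rangle,\qquad \theta=\max_{z\in S}h_z,\qquad s_z=\theta-h_z .$$

Since $2h_z/\tau=\|x-z\|^2-\|x\|^2-25$, we have $z\in E(x)$ iff $s_z=0$. Such a point is called *active*. A point *moves* on a piece if $\nu_z'>0$ there. By Theorem 1(b), it is then active on the whole piece, including its ends. Consequently

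$$\theta'=\sum_z\nu_z'h_z'=\sum_z\nu_z'b_z-\|y_k\|^2.\tag{5}$$

With $v_j=\nu_j/\mu_j$, Proposition 1 gives, for $z_j\in S$,

$$\sigma_j:=\frac{s_j}{g_j\mu_j}=\frac{\theta+\langle w,q_j\rangle}{g_j\mu_j}+v_j-u_j+e_j\ \ge0.\tag{6}$$

The anchors sum to zero, so $\theta$ is the mean of their slacks. In particular $\theta\ge0$.

Let $\tau^*$ be the first time at which all anchors are active. It is finite by Lemma 1(a) with $E=S$, and it is one of the $\tau_k$. By Lemma 1(a), the anchors stay active afterwards. So for $\tau\ge\tau^*$ we have $\theta=0$ and $w\perp R^3$, and the first term on the right of (6) vanishes. On these pieces the derivatives of $v_j,u_j,\sigma_j$ are the numbers of Lemma 1 for $E=E(x_k)$, and $F_k$ is exactly the set of moving points.

Call $S$ *admissible* if it contains the anchors and the switches, and its least chain index is odd. List its chain indices in increasing order, and cut the list into maximal *blocks* of equal parity. The number $\rho$ of blocks is the *rank* of $S$. The least indices $l_1<\dots<l_\rho$ of the blocks are its *leaders*. By Lemma 1, the chain indices with positive weight in the center of an admissible set are exactly its leaders.

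We use two kinds of initial points for an admissible set $S$.

- A point of $\mathrm{co}\,S$ is *cold* if it belongs to $S$ or has weight at least $\varepsilon$ on a switch.
- A point is *warm* if it is the center of a set $F\subsetneq S$ containing the anchors and the switches, where $F$ lies on the boundary of its smallest ball and $S\setminus F$ lies outside this ball.

Finally, a call is *launched* at iteration $k_0$ if

$$E(x_{k_0})=A\cup\{z_{-1},z_0\}\cup\{z_{l_2},\dots,z_{l_\rho}\}.$$

In Lemmas 2–5 the set $S$ is admissible and has rank $\rho\ge3$.

**Lemma 2.** *If the call is launched at iteration $k_0$, then $K\ge k_0+\rho$. For $k_0<k\le K$ the set $E(x_k)$ is admissible of rank at least $\rho-2$, and $y_{k-1}$ is a warm point for it.*

*Proof.* By Lemma 1, the anchors and switches move on every piece $k\ge k_0$, and the moving chain indices $f_1^k<\dots<f_t^k$ satisfy $f_r^k\equiv r\pmod 2$. For $k=k_0$ we have $t=\rho-2$ and $f_r^k=l_{r+2}$.

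Let $k_0\le k<K$, and put $f_0^k=0$, $f_{t+1}^k=\infty$. A point of $E(x_{k+1})\setminus F_k$ has decreasing slack on the $k$-th piece. So it lies outside the smallest ball of $F_k$, whose center is $y_k$. By Lemma 1(b,c), if its index lies between $f_{r-1}^k$ and $f_r^k$, it has the parity of $r$.

Hence $E(x_{k+1})$ is admissible of rank $t$ or $t+1$, and $y_k$ is warm for it. Its $r$-th block lies in $(f_{r-1}^k,f_r^k]$, and its leaders are the $f_r^{k+1}$. Thus $t$ never decreases. For $r\ge2$, the index $f_r^{k+1}$ exceeds $f_{r-1}^k$ and has the other parity, so it lies in a later block of $S$. By induction on $k$, whenever $f_r^k$ exists and $r>k-k_0$, it lies in a block of $S$ numbered at least $r+2$.

But $y_K$ is the center of $S$, so $f_\rho^K=l_\rho$. Therefore $K-k_0\ge\rho$. ∎

**Lemma 3.** *Suppose that at time $\tau^*$ some switch has $\sigma_j=D>0$, and every leader has $\sigma_l\le D'=21^{-N}D$. Then the call is launched.*

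*Proof.* Let $\bar\tau>\tau^*$ be the first later time at which both switches are active. By Lemma 1 it is finite, and $\bar\tau\ge\tau^*+D/5$. Between $\tau^*$ and $\bar\tau$, Lemma 1(c) applies with the default value $f=-1$. So no point of the first block moves.

Put $t_1=0$. Suppose that $r<\rho$ and that $l_2,\dots,l_r$ are active from time $\tau^*+t_r$ until $\bar\tau$. During this period they are the only moving chain indices below $l_{r+1}$, and $u'_{l_{r+1}}>0$. At time $\tau^*+t_r$ we have $\sigma_{l_{r+1}}\le D'+5t_r$. This quantity decreases at rate at least $1/4$ until it vanishes, and then it stays zero until $\bar\tau$. So we may take $t_{r+1}=21t_r+4D'$.

This gives $t_\rho=(21^{\rho-1}-1)D'/5<D/5$. Hence on the piece ending at $\bar\tau$ the moving chain indices are $l_2,\dots,l_\rho$. All other chain points of $S$ have $u_j'<0$ there, so their slacks increase. The call is launched at time $\bar\tau$. ∎

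In the next two proofs $W=\max(\tau^*,\|v(\tau^*)\|_\infty)$. On $[1,\tau^*]$ we have $|e_j|\le7\varepsilon W$ and $|u_j|\le2nW$.

**Lemma 4.** *If $S\subset Z^c$ and $x_0$ is cold, the call is launched.*

*Proof.* First we show that some switch has $\nu_j(\tau^*)\ge\varepsilon$. This needs proof only when $x_0$ is an anchor or a chain point. All chain points lie within distance $\varepsilon$ of $a_1$. So, up to errors below $1/10$, one switch has initial score 12 and all other points have score at most 9. This switch is $y_0$. The other slacks start above 2 and change at rate at most 60. Hence the switch gains weight at least $1/30$ before any anchor is active.

It follows that $W\ge\varepsilon^{-N-1}$. In particular, $v_j(1)\le\varepsilon^{-N}\le\varepsilon W$ for $j\ge1$.

Next we bound $\tau^*$. On a piece before $\tau^*$ some anchor $a$ does not move. With $\omega=\sum_{j\in I}\nu_j'$ we have $\langle a,y_k\rangle\le-7+32\omega$. So $\|y_k\|\ge6/5$ if $\omega\le1/32$. Also $\theta'\le\omega-\|y_k\|^2$ by (5). Whether or not $\omega\le1/32$, we get $\theta'\le33\omega-1$. Since $\theta(1)\le27$, $\theta(\tau^*)=0$ and $\sum\mu_j\le2\varepsilon$, integration yields

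$$\tau^*\le28+66\varepsilon W\le67\varepsilon W .$$

Put $\Delta=30n\varepsilon W$. On $[1,\tau^*]$ this number bounds $3\tau$, all $|e_j|$, and $v_j(1)$ for $j\ge1$.

For a chain index $j$, the first term on the right of (6) is

$$\psi_j=\frac{(1-\delta)s_{a_1}+\delta\theta}{g_j\mu_j}\ge0,$$

and $\psi_i\le\varepsilon\psi_j$ for $1\le i<j$. Let $U=2v_{-1}+2v_0$, a nondecreasing function of time. Let $\chi_j=1$ for leaders and $\chi_j=0$ otherwise. Define $\bar u_1=U$ and $\bar u_{j+1}=2\chi_jU-\bar u_j$. Then $\bar u_j=U$ for leaders, and $\bar u_j=-U$ for the other chain indices of $S$. We claim that for $j\ge1$ and all $\tau\in[1,\tau^*]$,

$$|u_j-\bar u_j|\le(3^j-2)\Delta\quad\text{whenever }\psi_i\le\Delta\text{ for all }1\le i<j,\tag{7}$$

$$v_j\le\chi_jU+3^j\Delta.\tag{8}$$

For $j=1$, (7) says that $3\tau\le\Delta$.

Assume (7) for $j$. If $z_j$ has not been active up to time $\tau$, then $v_j\le\Delta$. Otherwise consider the last time, not after $\tau$, at which it was active. At that time (6) gives $\psi_j\le u_j-e_j\le3nW$, so $\psi_i\le\Delta$ for $1\le i<j$. Hence at that time

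$$v_j\le u_j-e_j\le\bar u_j+3^j\Delta\le\chi_jU+3^j\Delta .$$

Since then $v_j$ has been constant and $U$ has not decreased. This proves (8) for $j$.

Now take a time at which $\psi_i\le\Delta$ for $1\le i\le j$. If $j$ is a leader, (6) and (7) give $v_j\ge u_j-2\Delta\ge U-3^j\Delta$. Otherwise we use $v_j\ge0$. Together with (8), this gives $|v_j-\chi_jU|\le3^j\Delta$. Then (2) yields (7) for $j+1$, and the claim is proved.

At time $\tau^*$ all $\psi_i$ vanish. By (6)–(8), every leader then has $\sigma_l\le2\cdot3^N\Delta$. Let $T$ be the larger of $v_{-1}(\tau^*)$ and $v_0(\tau^*)$. By (8), $W\le4T+3^N\Delta$, so $T\ge W/5$. The corresponding switch has $\sigma_j\ge T-2\Delta\ge W/6$. Since $360\,n\,63^N\varepsilon\le1$, Lemma 3 applies. ∎

For warm points we need one more property of $\Gamma$.

**Proposition 2.** *Let $\Lambda$ consist of $-1$, $0$ and the leaders of an admissible set, and let $\Gamma_\Lambda$ be the corresponding principal submatrix. Then the vector $\Gamma_\Lambda^{-1}b_\Lambda$ is positive, and so is every row of $\Gamma_\Lambda^{-1}$ indexed by a leader.*

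*Proof.* By Lemma 1, the entries of $\Gamma_\Lambda^{-1}b_\Lambda$ are positive weights in the center of the set.

Fix $i\in\Lambda$. Let $\gamma_j=1$ for $j=i$ and $\gamma_j=0$ otherwise. Let $\nu$ vanish outside $\Lambda$ and satisfy $(\Gamma\nu)_j=g_j\mu_j\gamma_j$ on $\Lambda$. We use (2) and (4) with $\tau=0$. For a switch they give $v_j=\gamma_j-e_j$, and for a leader they give

$$v_l=\gamma_l-e_l+2\sum_{j\in\Lambda,\ j<l}(\gamma_j-e_j).$$

Hence $\|v\|_\infty\le3$, and $v_l\ge1-42n\varepsilon>0$ for leaders $l\ge i$. So the entry $(l,i)$ of $\Gamma_\Lambda^{-1}$ is positive for $l\ge i$. If $l<i$, both indices are leaders, and we use the symmetry of $\Gamma_\Lambda^{-1}$. ∎

**Lemma 5.** *If $S\subset Z^w$ and $x_0$ is warm, the call is launched.*

*Proof.* Apply Lemma 1 to $F$. At time 1 we have $w\perp R^3$ and $v_j\le4$. The scores are zero on $F$, and $4\mu_j\le h_j\le80\mu_j$ on $S\setminus F$. Let $c$ be the least index in $S\setminus F$, and put $\kappa=h_c(1)/37\le3\varepsilon^2$. All other initial scores lie in $[0,740\varepsilon\kappa]$, so $y_0=z_c$.

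In $Z^w$, the numbers $b_z$ and the entries of $\Gamma-\mathrm{diag}(g_j)$ are at most $40\varepsilon$ in absolute value. So the derivatives $h_z'=b_z-\langle y,z\rangle$ are as follows, up to errors of $80\varepsilon$.

| $y$ | $z_c$ | $z_{-1}$ | $a_3,a_4$ | other points |
|---|---|---|---|---|
| $z_c$ | $-25$ | $12$ | $9$ | $\le-9$ |
| $(z_c+z_{-1})/2$ | $-6.5$ | $-6.5$ | $-1.5$ | $\le2$ |

Thus $z_{-1}$ becomes active after a time close to $\kappa$, and the second row takes over. After a further time close to $3\kappa/5$, the anchors $a_3,a_4$ become active together. At that moment $\theta>8\kappa$, while the scores of the other points are negative. So $E(x_2)=\{z_c,z_{-1},a_3,a_4\}$ and $v_{-1}(\tau_2)\le5$.

Suppose now that $E(x_k)$ contains $a_3,a_4$ but neither $a_1$ nor $a_2$. Let $J=\{j\ge0:z_j\in E(x_k)\}$, and put $d_0=7$, $d_j=6$ for $j\ge1$. Consider the system

$$\Gamma_J\lambda-b_J=t\,d_J,\qquad t+d_J^T\lambda=3 .$$

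If $\Gamma$ were $\mathrm{diag}(g_j)$ and $b$ were zero, the solution would be

$$\lambda_j=d_jt/g_j,\qquad t=3\Big/\Big(1+\sum_{j\in J}d_j^2/g_j\Big)\ge1/n .$$

All of $t$, $\lambda_j$ and $1-\sum\lambda_j$ would then be at least $1/(3n)$. Eliminating $t$ gives the matrix $\Gamma_J+d_Jd_J^T$, whose eigenvalues exceed 8. So the true values differ from these by at most $70n\varepsilon$. Put

$$y=\sum_{j\in J}\lambda_jz_j+\Big(1-\sum_{j\in J}\lambda_j\Big)\frac{a_3+a_4}2 .$$

Its component in $R^3$ is $(-t,0,0)$. The quantity $b_z-\langle y,z\rangle$ equals $-3t$ for $a_3,a_4$ and for $z_j$ with $j\in J$. For $z_{-1}$ it is within $80\varepsilon$ of $-4t$. By Theorem 1(a), $y=y_k$. Hence all points of $E(x_k)$ other than $z_{-1}$ move, and the slack of $z_{-1}$ increases.

The second coordinate of $w$ stays zero, so $a_1$ and $a_2$ become active together. The preceding argument therefore covers all pieces from $\tau_2$ to $\tau^*$. We conclude that $s_{-1}(\tau^*)>0$, that $v_{-1}(\tau^*)\le5$, and that

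$$j\ge0\ \text{ and }\ \nu_j(\tau^*)>\nu_j(1)\quad\Longrightarrow\quad s_j(\tau^*)=0.\tag{9}$$

Next we show that chain points which are not leaders have not moved. All quantities in this paragraph are taken at time $\tau^*$. By (9), for each $j$ either $v_j\le5$ or $\sigma_j=0$. In both cases $v_j\le5\tau^*+7\varepsilon W+2\sum_{i<j}v_i$. Hence $W\le3^{N+1}(5\tau^*+7\varepsilon W)$, and so $W\le3^n\tau^*$. It follows that $|e_j|\le\eta:=\tau^*/(4n)$. By (6), $v_j\ge u_j-\eta$ for $z_j\in S$. In particular $u_{l_1}=u_1\ge\tau^*-4\eta$. For $l_r<j\le l_{r+1}$, and for all $j>l_r$ when $r=\rho$, formula (2) gives

$$(-1)^{j-l_r-1}u_j=2\sum_{l_r\le i<j}v_i-u_{l_r}\ \ge\ u_{l_r}-2\eta .$$

By induction on $r$, the right side is at least $\tau^*-(2N+4)\eta\ge\tau^*/2$. So a chain point of $S$ which is not a leader has $u_j\le-\tau^*/2$ and $\sigma_j>0$. By (9), it has not moved.

At both times $1$ and $\tau^*$ we have $w\perp R^3$, and hence $h_j=\tau b_j-(\Gamma\nu)_j$. Subtraction gives

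$$\Gamma_\Lambda\big(\nu(\tau^*)-\nu(1)\big)_\Lambda=(\tau^*-1)\,b_\Lambda+h_\Lambda(1)+s_\Lambda(\tau^*).$$

The last two vectors are nonnegative and $\tau^*>1$. By Proposition 2, every leader has moved. By (9), every leader is active at time $\tau^*$. Since $s_{-1}(\tau^*)>0$, Lemma 3 applies. ∎

## 5. The Number of Calls

Recall that $n\ge8$, and note that $(n-6)!!=(n-6)(n-8)\cdots=n^{n/2}\,2^{-\Theta(n)}$.

**Theorem 2.** *Run Algorithm 2 on $Z^c$. If each call starts at a vertex or at the centroid of its set, chosen in any way, then there are at least $(n-6)!!$ calls. If each call starts at an independent uniformly distributed point of the convex hull of its set, the same holds with probability at least $1-2^{-n}$.*

*Proof.* Suppose that every call on an admissible set starts at a cold point. We show that a call on an admissible set of rank at least $\rho$ generates at least $(\rho-1)!!$ calls. This is trivial for $\rho\le2$. For $\rho\ge3$ the call is launched by Lemma 4. By Lemma 2, the iterations $k_0<k<K$ make at least $\rho-1$ calls on admissible sets of rank at least $\rho-2$. This completes the induction. The set $Z^c$ has rank $N=n-5$.

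Vertices and centroids are cold. A uniformly distributed point has weight below $\varepsilon$ on a given switch with probability $1-(1-\varepsilon)^{|S|-1}\le n\varepsilon$. By Theorem 4 below there are at most $n^{2n}$ calls. So the supposition fails with probability at most $n^{2n+1}\varepsilon\le2^{-n}$. ∎

By Theorem 1(b), $y_{k-1}\in\mathrm{co}\,E(x_k)$. It is therefore natural to pass this point to the next subproblem. This does not remove the superexponential growth.

**Theorem 3.** *Run Algorithm 2 on $Z^w$, starting at the center of $Z^w\setminus\{z_N\}$. At every level, let the call on $E(x_k)$ start at $y_{k-1}$ if $k\ge1$, and anywhere if $k=0$. Then there are at least $(n-6)!!$ calls.*

*Proof.* The outer initial point is warm by Lemma 1. Repeat the induction of Theorem 2 for calls with warm initial points, using Lemma 5 in place of Lemma 4. The calls which it counts again have warm initial points, by Lemma 2. ∎

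**Theorem 4.** *On any $m$ points, with any initial points, Algorithm 2 makes at most $m!/(\ln2)^m$ calls. Hence its worst case over all dimensions is $2^{\Theta(m\log m)}$ calls.*

*Proof.* Let $C_m$ be the largest number of calls, and put $C_0=1$. By Theorem 1(c), a call passes on distinct nonempty proper subsets. By induction,

$$C_m\le\sum_{i=1}^{m}\binom mi C_{m-i}\le\frac{m!}{(\ln2)^m}\sum_{i\ge1}\frac{(\ln2)^i}{i!}=\frac{m!}{(\ln2)^m}.$$

The lower bound is the first part of Theorem 2 with $m=n+1$. ∎

The algorithm of [7] finds the point of least norm in $\mathrm{co}\,P$ as follows. It keeps a point $x\in\mathrm{co}\,P$, and returns it if $\langle x,p\rangle\ge\|x\|^2$ for all $p\in P$. Otherwise it calls itself on the set of minimizers of $\langle x,\cdot\rangle$ in $P$. It returns the result $y$ if $y$ passes the same test. If not, it moves $x$ towards $y$ until a new point becomes a minimizer, and repeats.

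**Theorem 5.** *With the same rules for initial points, Theorems 2 and 3 hold for the algorithm of [7] if the origin is moved to the circumcenter of the simplex. They also hold for Algorithm 1 if its projections are computed by the algorithm of [7].*

*Proof.* Let $P$ lie on a sphere about the origin. The minimizers of $\langle x,\cdot\rangle$ then form the set $E(x)$. For $x\in\mathrm{co}\,P$, the stopping test is equivalent to $x\in\mathrm{co}\,E(x)$. The same is true for all subsets of $P$. So the algorithm of [7] has the same iterates as Algorithm 2 and makes the same calls, except that it may omit the call in iteration $K$. Such calls were not counted above. This proves the first assertion.

Algorithm 1 applies the algorithm of [7] to $E(x_k)$ with the origin at $x_k$. This set lies on a sphere about $x_k$, so the second assertion follows in the same way. ∎

Storing the answers of all solved subproblems reduces the number of executed calls to at most $2^m$. It does not make this number polynomial.

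**Theorem 6.** *Run Algorithm 2 on $Z^c$ with stored answers, starting each executed call at a vertex or at the centroid. The number of executed calls is at least the Fibonacci number $\mathrm{Fib}_{n-5}$.*

*Proof.* Consider a launched call on a set of rank $\rho$ whose first $t\le\rho-2$ blocks are singletons. Let $1\le r\le t$, and suppose that the moving chain indices on piece $k_0+r-1$ are $l_1,\dots,l_{r-1},l_{r+2},\dots,l_\rho$. This is true for $r=1$. By Lemma 1, only $z_{l_r}$ has decreasing slack. So the chain indices of $E(x_{k_0+r})$ are all the leaders except $l_{r+1}$, and the supposition holds for $r+1$.

Take positive integers $r_1,\dots,r_i$ with $r_1\le N-2$ and $r_{j+1}\le r_j-2$. Every requested set is solved once by an executed call. So we may apply Lemma 4 and the preceding observation $i$ times. This gives a call on the subset of $Z^c$ whose missing indices are exactly

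$$r_1+1,\ r_1+2,\ \dots,\ r_{i-1}+1,\ r_{i-1}+2,\ r_i+1 .$$

Different sequences give different sets. Including the empty one, the sequences correspond to the subsets of $\{1,\dots,N-2\}$ with no two consecutive elements. There are $\mathrm{Fib}_N$ of these. ∎

## 6. Examples

*Example 1.* Let $n=11$, so that $N=6$. The table follows from Lemma 1 and shows the outer call after it is launched. The anchors and switches are active throughout.

| $k-k_0$ | chain indices in $E(x_k)$ | moving chain indices |
|---|---|---|
| 0 | 2 3 4 5 6 | 3 4 5 6 |
| 1 | 1 3 4 5 6 | 1 4 5 6 |
| 2 | 1 2 4 5 6 | 1 2 5 6 |
| 3 | 1 2 3 5 6 | 1 2 3 6 |
| 4 | 1 2 3 4 6 | 1 2 3 4 |
| 5 | 1 2 3 4 5 | 1 2 3 4 5 |
| 6 | 1 2 3 4 5 6 | 1 2 3 4 5 6 |

Rows 1–5 give five calls of rank at least 4, and each of them is launched in turn.

*Example 2.* The bound $(n-6)!!$ exceeds the number $2^{n+1}$ of all subsets for $n\ge22$. For 41 points in $R^{40}$ it is about $4.7\cdot10^{19}$, while there are about $2.2\cdot10^{12}$ subsets.

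*Remark.* Theorems 2 and 4 place the worst case between $m^{(1/2-o(1))m}$ and $m^{(1+o(1))m}$. We have not determined the constant in the exponent. We also prove no bound for the combination of stored answers with the initial points of Theorem 3.
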